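# Complete Reasoning about Saturated Conditional Independence under Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link proved that implication among saturated conditional independence statements is finitely axiomatizable, and decided by models with two events, when each statement is required only where its conditioning variables are not missing. In this article every statement may be required on its own subpopulation, selected by any Boolean combination of finitely many conditions on single variables. A statement is called regular if, in each context, its subpopulation is a product set. Suppose that the premises are saturated and the conclusion is regular, and that the conclusion is saturated or the premises are regular. We prove that implication over all probability measures then coincides with inference by nine Horn rules, with implication over two-event models, and with a propositional entailment. None of these hypotheses can be dropped. For saturated conclusions on product sets, the two-event theorem extends to countably many saturated premises with arbitrary Borel selection events. For every fixed finite vocabulary of conjunctive selections, implication from saturated premises is shown to be decidable in linear time or coNP-complete, by an explicit criterion. Link's problem falls on the linear side. For statements written out in full, this removes the logarithmic factor from his time bound.

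**Keywords:** Algorithm, Axiomatization, Conditional independence, Context-specific independence, Dichotomy, Implication, Missing data, Selection

## 1 Introduction

A conditional independence (CI) statement $I(Y,Z\mid X)$ says that the sets $Y$ and $Z$ of random variables are independent once $X$ is known. Whether given CI statements imply another one is undecidable [15]. The situation is much better for *saturated* statements, in which $XYZ$ is the set $S$ of all variables. Geiger and Pearl axiomatized their implication problem by finitely many Horn rules [9].

Link [16] extended this result to discrete models in which a marker $\zeta$ may replace a value. There, $I(Y,Z\mid X)$ is required only on events without $\zeta$ on $X$. He obtained a finite axiomatization, showed that models with two events of probability one half suffice, and derived an equivalence with $\mathcal S$-3 logic and an almost linear time algorithm.

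Discarding the events with $\zeta$ on $X$ is one way of selecting a subpopulation. One may also discard records with missing values elsewhere, treat structural and sampling zeros differently, fix a context, or apply an inclusion criterion that couples several variables. The last kind of selection can create and destroy independence, so it is not clear that any part of the theory survives it.

**Example 1.** Let $a,b,c$ be binary. The statements $I(a,c\mid b)$ and $I(b,c\mid a)$ do not imply $I(ab,c\mid\emptyset)$. Suppose that, in addition, $a$ is independent of $bc$ among the events with $b=c$, and also among those with $b\ne c$. Consider two equally likely events that violate $I(ab,c\mid\emptyset)$. If they differ exactly on $ac$, or exactly on $bc$, then they violate one of the first two premises. Otherwise they differ everywhere and violate one of the last two. By Theorem 1 below, this check proves that the four premises imply $I(ab,c\mid\emptyset)$ for every distribution.

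**Example 2.** Let $c$ admit two markers $\zeta_1$ and $\zeta_2$. Assume $I(ab,c\mid\emptyset)$, and assume $I(a,b\mid c)$ both where $c\neq\zeta_1$ and where $c\ne\zeta_2$. Then $I(a,bc\mid\emptyset)$ follows, and all three premises are needed. In [16], a premise can be ignored unless its subpopulation contains that of the conclusion. Here this reduction fails.

**Organization.** Section 2 states the results and compares them with earlier work. Section 3 fixes the framework. Section 4 contains the axiomatization and the two-event theorems. Section 5 gives the logical characterization and its limits, and Section 6 the algorithm and the dichotomy. Section 7 lists open problems.

## 2 Contribution

We write $I(Y,Z\mid X)[E]$ for the assertion that $I(Y,Z\mid X)$ holds after conditioning on a selection event $E$, called the *guard*. The statement is *regular* if $E$ is a product set within each context of $X$; precise definitions follow in Section 3. The statements of [16] are regular, and so are context-specific independence statements.

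An instance $(\Sigma,\varphi)$ of the implication problem is *admissible* if all statements in $\Sigma$ are saturated, $\varphi$ is regular, and at least one of the following holds:

- **(i)** $\varphi$ is saturated;
- **(ii)** all statements in $\Sigma$ are regular.

The first contribution is the following theorem.

**Theorem 1.** *For an admissible instance $(\Sigma,\varphi)$ the following are equivalent.*

1. *$\Sigma$ implies $\varphi$ over all probability models.*
2. *$\Sigma$ implies $\varphi$ over models with two events of probability one half.*
3. *$\varphi$ can be inferred from $\Sigma$ by the system $\mathfrak K$ of Table 1.*
4. *The propositional translation of $\Sigma$ (Section 5.1) entails that of $\varphi$.*

The instances of [16] satisfy both (i) and (ii). Case (i) puts no restriction on the guards of the premises. Its proof rests on a new covering rule, which combines *different* independence statements holding on different subpopulations.

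The second contribution locates the limits of the two-event property. It persists for saturated premises with arbitrary Borel guards when the conclusion is saturated and guarded by a product set (Theorem 3). It fails when any one requirement of admissibility is removed (Proposition 1).

The third contribution is algorithmic. For each fixed finite vocabulary of conjunctive guards, implication from saturated premises is decidable in linear time or is coNP-complete (Theorem 4). In particular, the problem of [16] with $k\ge1$ premises and $n$ variables is decided in time $O(kn)$. The worst-case bound obtained there from Galil's algorithm [8] is $O(kn\min\{k,\log n\})$. Galil's bound also applies to a shorter encoding that omits one side of each statement. We do not claim linear time for that encoding.

The closest earlier results are the following. Two-tuple counterexamples originate with Sagiv, Delobel, Parker and Fagin [18]. Without guards, Gyssens, Niepert and Van Gucht [10] proved the semigraphoid rules complete for saturated premises and arbitrary conclusions. Kenig and Suciu [13] and Kenig [12] gave two-event and quantitative versions. The unguarded part of case (ii) is therefore theirs. Koehler and Link [14] treat missing data over undetermined sets of variables, and Wei and Link [20] attach completeness requirements to functional dependencies.

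Context-specific independence is due to Boutilier et al. [4]. Corander et al. [6] gave sound rules for it and proved coNP-hardness for labeled directed acyclic graphs. Saturated context-specific statements are central to the decomposable models of [1]. Independence conditional on an arbitrary set of states appears in [11]. We know of no earlier completeness or two-event theorem for premises with arbitrary guards.

## 3 Preliminaries

### 3.1 Types, markers and guards

A *schema* is a finite set $S$ of variables together with, for each $a\in S$, a finite non-empty set $T_a$ of *types* and a set $M_a\subseteq T_a$ of *markers*. Elements of $T=\prod_{a\in S}T_a$ are *patterns*. Projections to $X\subseteq S$ are written $t(X)$, and juxtaposition denotes union of sets of variables. A *guard* is any set $E\subseteq T$. A *box* is a guard of the form $\prod_a B_a$.

A *probability model* is a probability space with measure $P$, carrying for each $a\in S$ a random element $\xi_a$ of a measurable space $dom(a)$. Each $dom(a)$ is partitioned into measurable classes indexed by $T_a$, and the class of a marker is a single point. Thus every outcome has a pattern. We identify a guard $E$ with the event that the pattern lies in $E$. A random variable is *$X$-measurable* if it is measurable with respect to $(\xi_a)_{a\in X}$.

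When all types are markers, the domains are fixed finite sets and every set of states is a guard.

### 3.2 Conditional independence under selection

**Definition 1.** A *statement* is an expression $I(Y,Z\mid X)[E]$ with disjoint $X,Y,Z\subseteq S$ and a guard $E$. A model *satisfies* it if $P(E)=0$, or if $Y$ and $Z$ are conditionally independent given $X$ under $P(\cdot\mid E)$. The statement is *saturated* if $XYZ=S$. It is *regular* if $\{t\in E: t(X)=x\}$ is a box for every $x\in T(X)$.

We omit the guard $T$. We write $\Sigma\models\varphi$ if every model of $\Sigma$ satisfies $\varphi$.

**Remark 1.** To obtain the setting of [16], give each variable one ordinary (non-marker) type, and add the marker $\zeta$ unless the variable is zero-free. The statement $I(Y,Z\mid X)$ of [16] is ours with the box "no variable of $X$ has type $\zeta$".

Equations between random variables are understood almost surely. The next lemma holds for any event $E$.

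**Lemma 1.** *Write $\langle h\rangle$ for the conditional expectation of $h$ given $X$. A model satisfies $I(Y,Z\mid X)[E]$ if and only if*
$$\langle 1_E fg\rangle\,\langle 1_E f'g'\rangle=\langle 1_E fg'\rangle\,\langle 1_E f'g\rangle \tag{1}$$
*for all bounded $XY$-measurable $f,f'$ and all bounded $XZ$-measurable $g,g'$. It suffices to check (1) for $f'=g'=1$ and non-negative $f,g$.*

*Proof.* Where $\langle 1_E\rangle=0$, both sides vanish. On the remaining set, $P$ and $P(\cdot\mid E)$ have the same $X$-measurable null sets, and $\langle 1_Eh\rangle/\langle 1_E\rangle$ is the conditional expectation of $h$ under $P(\cdot\mid E)$. So (1) with $f'=g'=1$ is the usual product formula for conditional independence. By linearity it needs checking only for non-negative $f,g$. Applying the product formula to each of the four factors gives (1) in general. ∎

A model is *special* if it gives probability one half to each of two events $e,e'\in\prod_a dom(a)$ of a finite discrete space; we allow $e=e'$. Implication over special models is written $\models_2$.

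The *valuation* of a special model is the triple $(t,t',\Delta)$, where $t,t'$ are the patterns of $e,e'$ and $\Delta=\{a: e(a)\ne e'(a)\}$. The valuations are exactly the triples such that, for every $a$,

- $t(a)\ne t'(a)$ implies $a\in\Delta$, and
- $t(a)=t'(a)\in M_a$ implies $a\notin\Delta$.

**Lemma 2.** *A special model with valuation $(t,t',\Delta)$ violates $I(Y,Z\mid X)[E]$ if and only if $t,t'\in E$, $\Delta\cap X=\emptyset$, and $\Delta$ meets both $Y$ and $Z$.*

*Proof.* If one of the first two conditions fails, then conditioning on $E$ and $X$ leaves at most one event. Otherwise both events remain equally likely. In that case $Y$ and $Z$ are independent exactly when one of them is constant. ∎

We may therefore say that a valuation satisfies or violates a statement. Lemma 2 also gives a *monotonicity* property. If $\Sigma\models_2 I(U,V\mid C)[B]$, then $\Sigma\models_2 I(U',V'\mid C')[B']$ for every statement with $U'\subseteq U$, $V'\subseteq V$, $C'\supseteq C$ and $B'\subseteq B$.

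## 4 A finite axiomatization in the presence of selection

The system $\mathfrak K$ is shown in Table 1. Rules $\mathcal S,\mathcal D,\mathcal W,\mathcal C$ are the semigraphoid rules under a common guard. Rules $\mathcal R$ and $\mathcal A$ generalize the known specialization and absorption rules for contexts; see [1, 6].

| Rule | Premises | Conclusion | Condition |
|---|---|---|---|
| triviality $\mathcal T$ | none | $I(Y,Z\mid X)[E]$ | $t(a)=t'(a)\in M_a$ for all $a\in Z$ and $t,t'\in E$ |
| symmetry $\mathcal S$ | $I(Y,Z\mid X)[E]$ | $I(Z,Y\mid X)[E]$ | |
| decomposition $\mathcal D$ | $I(Y,ZW\mid X)[E]$ | $I(Y,Z\mid X)[E]$ | |
| weak union $\mathcal W$ | $I(Y,ZW\mid X)[E]$ | $I(Y,Z\mid XW)[E]$ | |
| contraction $\mathcal C$ | $I(Y,W\mid X)[E]$, $I(Y,Z\mid XW)[E]$ | $I(Y,ZW\mid X)[E]$ | |
| restriction $\mathcal R$ | $I(Y,Z\mid X)[E]$ | $I(Y,Z\mid X)[E\cap B]$ | $XYZ=S$, $B$ a box |
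| absorption $\mathcal A$ | $I(Y,Z\mid X)[E_i]$, $i=1,2$ | $I(Y,Z\mid X)[E_1\cup E_2]$ | $E_1(X)\cap E_2(X)=\emptyset$ |
| polarization $\mathcal P$ | $I(Y,Z\mid X)[E_i\cup E_j]$, $1\le i\le j\le 3$ | $I(Y,Z\mid X)[E_1\cup E_2\cup E_3]$ | $E_1,E_2,E_3$ pairwise disjoint |
| covering $\mathcal K$ | certificates for $E_1,\dots,E_6$ | $I(U,V\mid C)[F]$ | see Definition 2 |

*Table 1: The system $\mathfrak K$. Rule $\mathcal T$ applies in particular when $Z=\emptyset$ or $E=\emptyset$.*

**Definition 2.** Fix disjoint sets $C,U,V$ with $CUV=S$, and a guard $B$. A *certificate* for a guard $E\subseteq B$ is a set of saturated statements of one of three forms:

- **(a)** $I(U,V\mid C)[E]$ alone;
- **(b)** some $I(Y,Z\mid C)[E]$, together with $I(U\cap Y,\,V\mid C\cup(U\cap Z))[B]$ and $I(U\cap Z,\,V\mid C\cup(U\cap Y))[B]$;
- **(c)** form (b) with $U$ and $V$ interchanged.

The *covering rule* infers $I(U,V\mid C)[F]$, for $F\subseteq B$, from certificates for $E_1,\dots,E_6\subseteq B$. The $E_i$ need not be distinct. The condition is that for all $t,t'\in F$ with $t(C)=t'(C)$,

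1. exchanging the $V$-parts of $t$ and $t'$ gives two patterns of $F$, and
2. some $E_i$ contains both $t$ and $t'$.

Every rule of $\mathfrak K$ is thus a Horn rule with at most 18 premises.

### 4.1 Soundness

A certificate need not make $U$ and $V$ independent on $E$. It does yield a one-sided version of (1). The lemma holds for arbitrary events $E\subseteq B$.

**Lemma 3.** *Let $P(B)=1$, let a certificate for $E$ hold, and write $\langle\cdot\rangle$ for conditional expectation given $C$. Then*
$$\langle 1_Efg\rangle\,\langle 1_Ef'g'\rangle\le\langle fg'\rangle\,\langle f'g\rangle \tag{2}$$
*for all bounded non-negative $CU$-measurable $f,f'$ and all bounded non-negative $CV$-measurable $g,g'$.*

*Proof.* For form (a), apply (1) and use $1_E\le1$. The claim is symmetric in $U$ and $V$, so it remains to treat form (b).

Let $k$ be the conditional expectation of $g$ given $CU$. By the two statements with guard $B$, it equals the conditional expectation of $g$ given $C\cup(U\cap Y)$, and also that given $C\cup(U\cap Z)$. So $k$ has a $CY$-measurable version and a $CZ$-measurable version. (This step is familiar from treatments of the intersection property; compare [7].) Lemma 1 for $I(Y,Z\mid C)[E]$ now gives
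$$\langle 1_Ek^2\rangle\langle 1_E\rangle=\langle 1_Ek\rangle^2 .$$
Put $\kappa=\langle 1_Ek\rangle/\langle 1_E\rangle$, with $\kappa=0$ where the denominator vanishes. Then $\kappa$ is bounded and $C$-measurable, and $\langle 1_E(k-\kappa)^2\rangle=0$. Hence $k=\kappa$ almost surely on $E$. Define $k'$ and $\kappa'$ from $g'$ in the same way.

Let $\chi$ be the indicator of $\{k=\kappa,\ k'=\kappa'\}$. It is $CU$-measurable, and $1_E\le\chi\le1$. For $h\in\{f,f'\}$, conditioning first on $CU$ gives
$$\langle\chi hg\rangle=\langle\chi hk\rangle=\kappa\langle\chi h\rangle,\qquad \langle\chi hg'\rangle=\kappa'\langle\chi h\rangle .$$
Consequently
$$\langle 1_Efg\rangle\langle 1_Ef'g'\rangle\le\langle\chi fg\rangle\langle\chi f'g'\rangle=\kappa\kappa'\langle\chi f\rangle\langle\chi f'\rangle=\langle\chi fg'\rangle\langle\chi f'g\rangle\le\langle fg'\rangle\langle f'g\rangle .\qquad∎$$

**Lemma 4.** *The rules of $\mathfrak K$ are sound for all probability models.*

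*Proof.* Under the condition of $\mathcal T$, the variables of $Z$ are constant on $E$. Rules $\mathcal S,\mathcal D,\mathcal W,\mathcal C$ are the semigraphoid properties of $P(\cdot\mid E)$.

For $\mathcal R$, saturation lets us write $1_B=uv$ with an $XY$-measurable indicator $u$ and an $XZ$-measurable indicator $v$. Apply (1) to $fu,f'u,gv,g'v$.

For $\mathcal A$ and $\mathcal P$, fix $f,g$ and put
$$Q(E)=\langle 1_Efg\rangle\langle 1_E\rangle-\langle 1_Ef\rangle\langle 1_Eg\rangle .$$
This is a quadratic form in $1_E$. So for pairwise disjoint guards
$$Q(E_1\cup E_2\cup E_3)=\sum_{i<j}Q(E_i\cup E_j)-\sum_iQ(E_i),$$
which proves $\mathcal P$. Next, $\langle 1_Eh\rangle$ vanishes unless the pattern of $X$ lies in $E(X)$. Under the condition of $\mathcal A$ the mixed terms therefore vanish, and $Q(E_1\cup E_2)=Q(E_1)+Q(E_2)$.

For $\mathcal K$, all guards involved lie in $B$. If $P(B)=0$ there is nothing to prove. Otherwise we pass to $P(\cdot\mid B)$ and assume $P(B)=1$. Take $f,f',g,g'$ as in Lemma 3. For a pattern $t$, let $u_t$ and $v_t$ indicate agreement of the random pattern with $t$ on $CU$ and on $CV$, so that $1_t=u_tv_t$.

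Let $t,t'\in F$ agree on $C$, and let $s,s'$ result from exchanging their $V$-parts. Then $1_s=u_tv_{t'}$ and $1_{s'}=u_{t'}v_t$. Choose $E_i$ containing $t$ and $t'$, and apply (2) to $fu_t,\ f'u_{t'},\ gv_t,\ g'v_{t'}$. We obtain
$$\langle 1_tfg\rangle\langle 1_{t'}f'g'\rangle\le\langle 1_sfg'\rangle\langle 1_{s'}f'g\rangle .$$
The map $(t,t')\mapsto(s,s')$ permutes the pairs from $F$ that agree on $C$. For pairs that disagree on $C$, all such products vanish. Summation gives
$$\langle 1_Ffg\rangle\langle 1_Ff'g'\rangle\le\langle 1_Ffg'\rangle\langle 1_Ff'g\rangle .$$
Interchanging $g$ and $g'$ gives the reverse inequality. By Lemma 1, $I(U,V\mid C)[F]$ holds. ∎

### 4.2 Local splittings

Example 2 shows that the relevant premises cannot be picked once for the whole guard of the conclusion. We pick them separately for each pair of patterns.

**Lemma 5.** *Let $\Sigma$ consist of saturated statements, and let $\Sigma\models_2I(U,V\mid C)[B]$, where $B$ is a box and $U,V\ne\emptyset$. Let $t,t'\in B$ agree on $C$. Then the rules $\mathcal T,\mathcal S,\mathcal W,\mathcal R$ infer from $\Sigma$ a saturated statement $I(Y,Z\mid C)[E]$ with $Y,Z\neq\emptyset$ and $t,t'\in E\subseteq B$. If all statements in $\Sigma$ are regular, then $E$ can be chosen to contain $\prod_a\{t(a),t'(a)\}$.*

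*Proof.* Suppose first that $t(a)=t'(a)\in M_a$ for some $a\notin C$. Apply $\mathcal T$ with $Z=\{a\}$, $Y=S-CZ$ and $E=\{r\in B:r(a)=t(a)\}$. Here $Y\ne\emptyset$ because $|S-C|\ge2$, and $E$ is a box.

Otherwise $(t,t',S-C)$ is a valuation. It violates $I(U,V\mid C)[B]$, so it violates some $I(Y_0,Z_0\mid X)[E_0]\in\Sigma$. By Lemma 2, $t,t'\in E_0$ and $X\subseteq C$, and the sets $Y=Y_0-C$ and $Z=Z_0-C$ are non-empty. Rules $\mathcal W$, $\mathcal S$ and $\mathcal R$ give $I(Y,Z\mid C)[E_0\cap B]$. The patterns $t,t'$ agree on $X$. So if the premise is regular, they lie in a box contained in $E_0$. ∎

### 4.3 Completeness

**Theorem 2.** *If $(\Sigma,\varphi)$ is admissible and $\Sigma\models_2\varphi$, then $\Sigma\vdash_{\mathfrak K}\varphi$. In case (i) there is an inference that contains only saturated statements.*

*Proof.* Let $\varphi=I(U,V\mid C)[B]$. In each of the two cases we use induction on $|S-C|$.

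If $U$, $V$ or $B$ is empty, use $\mathcal T$ and $\mathcal S$. Otherwise $B$ is a union of non-empty boxes, one for each pattern in $B(C)$. By monotonicity and $\mathcal A$, we may assume that $B$ is a box and $B(C)=\{c\}$.

*Case (i).* We first show that any $t,t'\in B$ lie in a guard $E\subseteq B$ with an inferable certificate. Take $I(Y,Z\mid C)[E]$ from Lemma 5.

- Suppose that $Y$ and $Z$ both meet $U$. The two further statements in form (b) are saturated and regular, and their conditioning sets properly contain $C$. They can be inferred by monotonicity and the induction hypothesis.
- If $Y$ and $Z$ both meet $V$, the same argument gives form (c).
- Otherwise $\{Y,Z\}=\{U,V\}$, since $YZ=UV$ and all four sets are non-empty. This gives form (a).

Next we infer $I(U,V\mid C)[F]$ for every $F=\{c\}\times R\times R'$ with non-empty $R\subseteq B(U)$ and $R'\subseteq B(V)$. We use an inner induction on $|F|$. Every such $F$ meets condition 1 of the covering rule.

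If $|R|,|R'|\le2$, then $F$ has at most four patterns. Six of the guards just found cover all pairs from $F$, and $\mathcal K$ applies.

If $R$ has distinct elements $r_1,r_2,r_3$, put $F_i=\{c\}\times(R-\{r_i\})\times R'$. Each $I(U,V\mid C)[F_i]$ can be inferred by the inner induction, and is a certificate of form (a). Any two patterns of $F$ lie in a common $F_i$, so $\mathcal K$ applies again. The case $|R'|\ge3$ is symmetric.

Taking $F=B$ gives $\varphi$.

*Case (ii).* We use an inner induction on $|B|$. If $|B_a|\ge3$ for some $a$, partition $B_a$ into three non-empty sets. This partitions $B$ into boxes $E_1,E_2,E_3$. Every $E_i\cup E_j$ is a smaller box, so $\varphi$ follows by monotonicity, the inner induction and $\mathcal P$.

Otherwise $B=\prod_a\{t(a),t'(a)\}$ for some $t,t'\in B$. Lemma 5 then infers a saturated statement $I(Y,Z\mid C)[B]$ with $Y,Z\ne\emptyset$. All further statements have guard $B$, which we suppress. Put
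$$U_1=U\cap Y,\quad V_1=V\cap Y,\quad U_2=U\cap Z,\quad V_2=V\cap Z .$$
Monotonicity and the outer induction give $I(U_1,V_1\mid CZ)$ and $I(U_2,V_2\mid CY)$.

We now use $\mathcal S$ freely. Rule $\mathcal D$ gives $I(U_1,Z\mid C)$ and $I(U_2,Y\mid C)$. Rule $\mathcal C$ then gives $I(U_1,V_1Z\mid C)$ and $I(U_2,V_2Y\mid C)$. From the first of these, $\mathcal D$ and $\mathcal W$ give $I(V,U_1\mid CU_2)$. From the second, $\mathcal D$ gives $I(V,U_2\mid C)$. A last application of $\mathcal C$ gives $I(V,U\mid C)$. ∎

**Remark 2.** Suppose that every guard in the instance depends only on the types of the conditioning variables of its statement. Then $\mathcal P$ and $\mathcal K$ are not needed. Indeed, in case (ii) we have $B=\{c\}\times T(S-C)$. Choose $t,t'\in B$ that share a marker at $a\notin C$ only when $T_a$ consists of that marker. The proof of Lemma 5 then yields $E=B$ at once. So the semigraphoid rules with triviality, restriction and absorption derive every context-specific consequence of saturated context-specific statements.

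### 4.4 Special probability models

**Corollary 1.** *Items 1, 2 and 3 of Theorem 1 are equivalent. They are also equivalent to implication over models with finite domains.*

*Proof.* Item 1 entails implication over finite domains, which entails item 2. Theorem 2 gives item 3, and Lemma 4 gives item 1. ∎

The two-event property does not depend on having finitely many types. The next theorem permits guards such as $a+b>0$ for real variables.

**Theorem 3.** *Fix standard Borel spaces $dom(a)$, $a\in S$, and allow arbitrary Borel subsets of $\Omega=\prod_a dom(a)$ as guards. Let $\Sigma$ be a countable set of saturated statements. Let $\varphi=I(U,V\mid C)[B]$ be saturated, where $B$ is a product of Borel sets. If $\Sigma$ implies $\varphi$ for all distributions on $\Omega$ with two events of probability one half, then it does so for all distributions on $\Omega$.*

*Proof.* Lemma 2 holds with $e,e'\in E$ in place of $t,t'\in E$, and so does monotonicity. We use induction on $|S-C|$ and may assume $U,V\ne\emptyset$.

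Let $P$ satisfy $\Sigma$, with $P(B)>0$. The soundness proof for $\mathcal R$ shows that $P(\cdot\mid B)$ satisfies $\Sigma$, so assume $P(B)=1$. By the induction hypothesis,
$$P\text{ satisfies }I(U-W,\,V-W\mid CW)\quad\text{for every non-empty }W\subseteq UV. \tag{3}$$

Let $P_c$ be a regular conditional distribution given $C=c$, and put $\mu=\int P_c\otimes P_c\,dP(c)$. This is a probability measure on the pairs $(e,e')\in B\times B$ that agree on $C$. Let $\mu^*$ be its image under exchange of the $V$-parts. By Lemma 1 it suffices to show $\mu=\mu^*$. Both measures have mass one. It is therefore enough to cover the pairs by countably many Borel sets, on each of which $\mu\le\mu^*$.

A pair that differs on all of $UV$ violates $\varphi$, and hence violates a premise. As in Lemma 5, it lies in $E\times E$, where $E\subseteq B$ and $P$ satisfies a saturated statement $I(Y,Z\mid C)[E]$ with $Y,Z\neq\emptyset$. Each premise contributes at most one such $E$. By (3) and the case distinction in the proof of Theorem 2, a certificate for $E$ holds. Taking expectations in (2) gives
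$$\mu(N\cap(E\times E))\le\mu^*(N)$$
for every measurable rectangle $N$ in the five coordinates $e(C),e(U),e(V),e'(U),e'(V)$. By additivity and the monotone class theorem, this holds for all Borel sets $N$.

Every other pair lies in $D_a=\{e(a)=e'(a)\}$ for some $a\in UV$. Let $P_{c,x}$ be a regular conditional distribution given $C=c$ and $\xi_a=x$. The restriction of $\mu$ to $D_a$ is
$$\int P_c(\xi_a=x)\;P_{c,x}\otimes P_{c,x}\;dP(c,x).$$
By (3) with $W=\{a\}$, almost every $P_{c,x}\otimes P_{c,x}$ is invariant under the exchange. The set $D_a$ is invariant too. Hence $\mu=\mu^*$ on $D_a$. ∎

## 5 Logical Characterization

We return to schemata with finitely many types.

### 5.1 The equivalence with propositional entailment

Introduce propositional variables $a'$, $p_{a,s}$ and $q_{a,s}$ for $a\in S$ and $s\in T_a$. They stand for $a\notin\Delta$, $t(a)=s$ and $t'(a)=s$. Let $\Theta$ say that each of $p$ and $q$ selects exactly one type for each variable, and that the two conditions on valuations hold. The size of $\Theta$ is polynomial in that of the schema.

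A guard $E$ is described by a formula $E(p)$. Translate $\sigma=I(Y,Z\mid X)[E]$ into
$$\sigma'=\neg E(p)\ \vee\ \neg E(q)\ \vee\ \bigvee_{a\in X}\neg a'\ \vee\ \bigwedge_{b\in Y}b'\ \vee\ \bigwedge_{c\in Z}c' .$$
The translation of $\Sigma$ is $\{\Theta\}\cup\{\sigma':\sigma\in\Sigma\}$.

*Proof of Theorem 1.* The models of $\Theta$ are the valuations. By Lemma 2, a valuation satisfies $\sigma$ exactly when it makes $\sigma'$ true. So items 2 and 4 are equivalent, and Corollary 1 gives the rest. ∎

In particular, implication for admissible instances is in coNP, even when guards are given by Boolean circuits.

We can now recover the logic used in [16]. An *$\mathcal S$-3 assignment* [19] gives truth values to the literals $a'$ and $\neg a'$. They are never both false, and they are opposite when $a'\in\mathcal S$.

**Corollary 2.** *In the setting of Remark 1, let $\mathcal S$ correspond to the zero-free variables. Translate $I(Y,Z\mid X)$ into $\bigvee_{a\in X}\neg a'\vee\bigwedge_{b\in Y}b'\vee\bigwedge_{c\in Z}c'$. For saturated premises and any conclusion, saturated or not, implication over all probability measures coincides with $\mathcal S$-3 entailment.*

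*Proof.* The instance is admissible by (ii). Given a valuation, make $a'$ true if and only if $a\notin\Delta$. Make $\neg a'$ true if and only if $a\in\Delta$ or $t(a)=\zeta$. This maps the valuations onto the $\mathcal S$-3 assignments. By Lemma 2, a valuation violates a statement exactly when its image falsifies the translation. ∎

### 5.2 Non-extendibility

**Proposition 1.** *There are instances over binary variables with $\Sigma\models_2\varphi$ and $\Sigma\not\models\varphi$ in each of these situations:*

1. *all statements are unguarded and $\varphi$ is saturated, but the premises are not saturated;*
2. *all statements are saturated and the premises are unguarded, but $\varphi$ is not regular;*
3. *the premises are saturated and $\varphi$ is unguarded, but neither (i) nor (ii) holds.*

*Proof.* Every variable has the two markers $0$ and $1$ as its types. All conditioning sets are empty, and we omit them.

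(1) This is the example of [16]. Take $\Sigma=\{I(a,b),I(a,c)\}$ and $\varphi=I(a,bc)$. Lemma 2 gives $\Sigma\models_2\varphi$. The uniform distribution on $a=b\oplus c$ is a counterexample.

(2) Take $\Sigma=\{I(b,ac)\}$ and $\varphi=I(a,bc)[b=c]$. Two events that violate $\varphi$ differ on all three variables, so they violate $\Sigma$. Now let $a$ and $b$ be independent fair bits, and let $c=a$. This model satisfies $\Sigma$ and violates $\varphi$.

(3) Write patterns in the order $abcd$, and let $E=\{c=d\}\cup\{0010,1010,1001,1101\}$. Take $\varphi=I(a,b)$ and
$$\Sigma=\{\,I(a,bcd)[cd\ne11],\ \ I(b,acd)[cd\ne00],\ \ I(c,abd)[E]\,\}.$$
Consider two events that differ on $a$ and $b$. They violate one of the first two premises, unless one event has $cd=00$ and the other has $cd=11$. In that case they violate the third. Hence $\Sigma\models_2\varphi$.

Let $P$ be uniform on the twelve patterns in which $cd=00$ forces $b=0$ and $cd=11$ forces $a=1$. The first two premises hold, because $a$, respectively $b$, is unconstrained on the guard. The support meets $E$ in the product of $c\in\{0,1\}$ and $abd\in\{000,100,101,111\}$, so the third premise holds. The values $ab=00,01,10,11$ occur $3,2,4,3$ times. Since $3\cdot3\ne2\cdot4$, the statement $\varphi$ fails. ∎

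## 6 Algorithmic Characterization

Throughout, $n=|S|$ and there are $k$ saturated premises $I(Y_i,Z_i\mid X_i)[E_i]$. Each lists all $n$ variables. Time is measured on a unit-cost random access machine.

### 6.1 Computing the independence basis in linear time

For the moment we ignore guards. Premise $i$ *splits* a set $D\subseteq S$ if $D\cap X_i=\emptyset$ and $D$ meets both $Y_i$ and $Z_i$. A set is *closed* if no premise splits it.

Repeated splitting is the classical way to compute a dependency basis [2, 8]. We implement it with witnesses that only move forward, a device borrowed from arc consistency [3] and related to watched literals [17].

**Lemma 6.** *Given $C\subseteq S$, one can compute in time $O((k+1)n)$ a partition of $S-C$ into closed sets such that every non-empty closed subset of $S-C$ lies in one block.*

*Proof.* Assume $C\ne S$. Order $S$ linearly, and tabulate for all $a$ and $i$ which of $X_i,Y_i,Z_i$ contains $a$.

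A recursive call receives a non-empty block $D$ as a sorted list, and a list $L$ of indices. For each $j\in L$ it also receives a pointer $w_j$ to the least element of $D\cap X_j$, with $w_j=\infty$ if there is none. The first call has $D=S-C$ and all indices, and its pointers are found by scanning.

The call runs through $L$. Whenever $w_i=\infty$, it deletes $i$ from $L$ and scans $D$ to see whether $i$ splits $D$. If no splitting index is found, it outputs $D$. At the first splitting index $i$ it stops and does the following.

1. In one backward pass over $D$, it builds the sorted lists $D\cap Y_i$ and $D\cap Z_i$. For each $a\in D$ and each of the two parts, it records the least element of that part which is at least $a$, or $\infty$.
2. For each part $D'$ and each $j\in L$, it starts at the element recorded for $w_j$. It advances along $D'$ until it reaches an element of $X_j$ or the end. This is the new pointer. Pointers equal to $\infty$ stay so.
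3. It calls itself on both parts, each with a copy of $L$.

*Correctness.* Once $i$ is deleted at $D$, every output block below $D$ lies in $Y_i$ or in $Z_i$. An index $j$ still present at an output block has $X_j$ meeting that block. Hence output blocks are closed. If $i$ splits $D$, then a closed subset of $D$ avoids $X_i$, so it lies in one of the two parts. Thus closed sets are never separated.

*Time.* There are fewer than $2n$ calls. Apart from passes over $D$ and pointer advances, each costs $O(k+1)$.

Charge the passes caused by index $i$ to the pairs $(a,i)$ with $a\in D$. The blocks containing $a$ form a chain, and $i$ is deleted at most once along it. So each pair is charged $O(1)$ in total.

Charge an advance of $w_j$ past $a$ to $(a,j)$. Along the chain of blocks containing $a$, the pointer $w_j$ never decreases, so it passes $a$ at most once. The total time is $O((k+1)n)$. ∎

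### 6.2 Deciding the implication problem

A *sort* is a triple $(T_0,M_0,\mathcal G)$. Here $T_0$ is a finite non-empty set of types with markers $M_0$, and $\mathcal G$ is a family of non-empty subsets of $T_0$ with $T_0\in\mathcal G$.

Fix a finite set $\Gamma$ of sorts. An instance of $\mathrm{IMP}(\Gamma)$ assigns a sort from $\Gamma$ to each variable, and gives saturated premises $\Sigma$ and an arbitrary conclusion $\varphi$. Every guard is a box whose side at $a$ belongs to the family $\mathcal G$ of $a$. The question is whether $\Sigma\models\varphi$. All such instances are admissible by (ii).

Call $\Gamma$ *generic* if, in each of its sorts, every $G\in\mathcal G$ has an element $g_G$ such that $g_G\in G'\in\mathcal G$ implies $G\subseteq G'$.

**Theorem 4.** *If $\Gamma$ is generic, then $\mathrm{IMP}(\Gamma)$ is decidable in time $O((k+1)n)$. Otherwise it is coNP-complete, even for saturated conclusions.*

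*Proof.* Suppose that $\Gamma$ is generic, and let $\varphi=I(U,V\mid C)[B]$. Let $\Sigma_B$ consist of the premises whose guard contains $B$. Let $C^*$ consist of $C$ and all $a$ for which $B_a$ is a single marker. Both are found in time $O((k+1)n)$. We claim that $\Sigma\not\models\varphi$ if and only if some $\Delta\subseteq S-C^*$ is closed for $\Sigma_B$ and meets both $U$ and $V$.

If $\Sigma\not\models\varphi$, then by Theorem 1 some valuation $(t,t',\Delta)$ satisfies $\Sigma$ and violates $\varphi$. As $t,t'\in B$, Lemma 2 shows that $\Delta$ is as required.

Conversely, given $\Delta$, put $t(a)=g_{B_a}$. Put $t'(a)=t(a)$, unless $a\in\Delta$ and $t(a)$ is a marker. In that case $B_a$ has another element, because $a\notin C^*$, and we take it as $t'(a)$. Then $(t,t',\Delta)$ is a valuation that violates $\varphi$ and satisfies $\Sigma_B$. The guard of any other premise has a side $G'$ with $B_a\not\subseteq G'$ at some $a$. Then $t(a)\notin G'$, so that premise is satisfied too.

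This proves the claim. It now suffices to apply Lemma 6 to $\Sigma_B$ and $C^*$, and to test whether a block meets both $U$ and $V$.

Suppose next that $\Gamma$ is not generic. Membership in coNP follows from Section 5.1. For hardness we use an encoding of the kind familiar from signed satisfiability [5].

In some sort, some $G\in\mathcal G$ is covered by members of $\mathcal G$ that do not contain it. Take an inclusion-minimal such cover $G_1,\dots,G_r$. Then $r\ge2$. For $\ell=1,2$ there is $g_\ell\in G$ that lies in $G_\ell$ and in no other member of the cover.

Let $\psi$ be a formula in conjunctive normal form over $x_1,\dots,x_m$, without tautological clauses. Let $C=\{x_1,\dots,x_m\}$ and $S=C\cup\{u,v\}$, with all variables of the chosen sort. Every statement below is $I(u,v\mid C)$ with a box guard, and sides not mentioned are $T_0$.

- The conclusion has side $G$ at every $x_j$.
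- For each $j$ and each $\ell\ge3$, a premise has side $G_\ell$ at $x_j$.
- For each clause, a premise has side $G_2$ at its positive variables and side $G_1$ at its negated variables.

Since $|T_0|\ge2$, two events can differ exactly on $u$ and $v$. By Theorem 1 and Lemma 2, implication fails exactly when some $c\in G^m$ avoids the projections to $C$ of all premise boxes.

A satisfying assignment of $\psi$ gives such a $c$, with $g_1$ for true and $g_2$ for false. Conversely, such a $c$ has all entries in $G_1\cup G_2$. Make $x_j$ true exactly when $c_j\in G_1$. Each clause has a positive variable with $c_j\notin G_2$ or a negated variable with $c_j\notin G_1$, and so it is satisfied. Hence implication holds if and only if $\psi$ is unsatisfiable. ∎

**Corollary 3.** *Suppose that every family $\mathcal G$ in $\Gamma$ is a chain under inclusion. Then $\mathrm{IMP}(\Gamma)$ is decidable in time $O((k+1)n)$. In particular, this bound holds for the implication problem of [16], with any set of zero-free variables and any conclusion.*

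*Proof.* Choose $g_G\in G$ outside all smaller members of the chain. The sorts of Remark 1 are chains. ∎

By contrast, the incomparable selections $c\ne\zeta_1$ and $c\ne\zeta_2$ of Example 2 cover the set of all types. That vocabulary therefore has a coNP-complete implication problem.

## 7 Conclusion and Future Work

Finite axiomatizability and the two-event property of saturated conditional independence do not depend on the particular treatment of zeros in [16]. For regular saturated conclusions they survive arbitrary guards on the premises. For regular premises they extend to all regular conclusions. Tractability does depend on the vocabulary of selections, and Theorem 4 determines this dependence for box guards.

Three questions remain open here. The first is the complexity and axiomatizability of the two non-admissible classes with saturated premises in Proposition 1. The second is whether linear time can be achieved when one side of each statement is omitted from the input. The third is which rules are complete under selection when only strictly positive distributions are considered.
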